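# Decision Maker based on Non-Boltzmann Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The atomic switch-based decision maker of Kim, Tsuruoka, Hasegawa and Aono chooses between two slot machines by the sign of $Q_A-Q_B+\delta$, where $Q_k$ records the experience of machine $k$ and $\delta$ is a fluctuation. We determine which fluctuations let this architecture learn without a known threshold between the mean rewards. Each $Q_k$ may be any function of that machine's own rewards, but cannot read the time, the horizon or the other machine. Rewards are Gaussian, with known variance and means in $[0,1]$. For independent fluctuations with a fixed, known law, we prove that worst-case regret $O(T^{1-c})$ is attainable for some $c>0$ if and only if the fluctuation is neither constant nor logistic. The logistic law, which produces Boltzmann (SOFTMAX) choices, is thus the only nondegenerate law that fails. For Gaussian, Cauchy and all nonconstant bounded fluctuations we obtain the nearly optimal regret $O(\sqrt{T\ln T})$. The oscillation $\delta(t)=(-1)^t$ attains the same order. The bounds are asymptotic, and the constructions for random fluctuations have very large constants.

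## I. Introduction

Every physical computing element fluctuates. A device that learns by trial and error can use these fluctuations to try options that it would otherwise abandon. Kim et al. built their atomic switch-based decision maker (ASDM) from a conserved volume, a separate record for each option, and an unspecified additive fluctuation [1]. In this paper, we show that the law of this fluctuation decides whether such a device can learn efficiently.

Consider two slot machines, $A$ and $B$, with unknown mean rewards. A player chooses one in each round. The *regret* is the expected loss relative to always playing the better machine. Keeping it small is the multi-armed bandit problem (MAB), which goes back to Thompson and Robbins [2, 3].

No algorithm has worst-case regret of order below $\sqrt T$ after $T$ rounds, and upper confidence bound algorithms achieve $O(\sqrt{T\ln T})$ [4, 5]. Their indices use the elapsed time. Thompson sampling and Boltzmann–Gumbel exploration instead adjust a separate noise amplitude for each machine [2, 6]. Cesa-Bianchi et al. also showed that Boltzmann exploration on sample means is suboptimal for monotone temperature schedules [6].

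The closest work is that of Gore and Kalyanakrishnan [7]. They proved that indices computed from a machine's own history, and refreshed only when it is played, cannot give polylogarithmic regret on all instances. We ask what changes when such indices are compared through one additive noise, whose amplitude never changes and which carries no information about either machine.

## II. Model

Tug-of-war (TOW) dynamics were introduced as a model of an amoeba of constant volume [8]. The ASDM realizes them with the learning rule $Q_k=\sum_j(R_k(j)-K)$, where $K$ must lie between the two means [1]. Prior knowledge of this kind permits bounded regret [9, 10]. Here we keep the architecture, remove the prior knowledge, and allow every learning rule.

### A. ASDM with a general learning rule

Machine $k\in\{A,B\}$ has independent rewards $R_k(1),R_k(2),\ldots$ with law $N(\mu_k,\sigma^2)$, where $\mu_k\in[0,1]$ and $\sigma>0$ is known. Let $N_k$ be its number of plays. A *learning rule* specifies a real *height*
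$$Q_k=q_{k,N_k}\bigl(R_k(1),\ldots,R_k(N_k)\bigr).$$
The measurable functions $q_{k,n}$ may depend on $\sigma$ and on the law of the fluctuation. After $t=N_A+N_B$ plays, the displacement is
$$X_A=-X_B=Q_A-Q_B+\delta(t). \tag{1}$$
Machine $A$ is played if $X_A>0$, and machine $B$ otherwise. Except in Theorem 3, the $\delta(t)$ are independent and identically distributed (i.i.d.), and independent of the rewards.

Write $\Delta_\mu=|\mu_A-\mu_B|$, and let $N_{\rm inf}(T)$ count the plays of the inferior machine in $T$ rounds. The worst-case regret is
$$W(T)=\sup_{\mu_A,\mu_B\in[0,1]}\Delta_\mu\,E\,N_{\rm inf}(T).$$
A single rule must serve all $T$.

### B. SOFTMAX and the affinity of a fluctuation

At height difference $x$, machine $A$ is played with probability $F(x)=P(x+\delta>0)$. Put
$$\Lambda=\ln\frac{F}{1-F}\in[-\infty,\infty],\qquad S=\{x:0<F(x)<1\}.$$
The fluctuation is logistic exactly when $\Lambda$ is affine. Equation (1) is then a SOFTMAX, or Luce [11], rule: each machine is played with probability proportional to a weight computed from its own history. The SOFTMAX simulated in [1] also reads the time, and so lies outside our model.

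We measure the departure from this case by the *affinity*
$$\mathcal A=\sup_{d,d',d''\in S}\bigl|\Lambda(d'+d''-d)-\Lambda(d')-\Lambda(d'')+\Lambda(d)\bigr|, \tag{2}$$
with $\mathcal A=0$ if $S$ is empty. It is analogous to the defect in Kolmogorov's cycle criterion for detailed balance [12].

Suppose that $\delta$ is not constant, so that $S$ contains an open interval. If $\mathcal A<\infty$, then $S$ is closed under $d'+d''-d$, and hence $S=\mathbb R$. If $\mathcal A=0$, then $\Lambda-\Lambda(0)$ is additive and monotone, hence linear. Therefore **$\mathcal A=0$ exactly for constant and logistic fluctuations.**

Hyers' theorem states that if $g(x+y)-g(x)-g(y)$ is bounded, then $g$ is within bounded distance of an additive function [13]. For nonconstant $\delta$, finite affinity thus forces $\Lambda(x)=cx+O(1)$, which means two exponential tails of equal rate. Gaussian, Cauchy and nonconstant bounded fluctuations all have $\mathcal A=\infty$.

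## III. Results

All three statements concern the two-machine model of Sec. II A.

**Theorem 1.** *For i.i.d. fluctuations, some learning rule has $W(T)=O(T^{1-c})$ with $c>0$ if and only if $\delta$ is neither constant nor logistic. In the two excluded cases, no rule has $W(T)=O(T/(\ln T)^{1+\eta})$ for any $\eta>0$.*

**Theorem 2.** *There is an absolute constant $\mathcal A_0$ such that, for i.i.d. fluctuations with $\mathcal A>\mathcal A_0$, some learning rule has $W(T)=O(\sqrt{T\ln T})$. This includes Gaussian, Cauchy and nonconstant bounded fluctuations.*

**Theorem 3.** *For $\delta(t)=(-1)^t$, the fluctuation simulated in [1], some learning rule has $W(T)=O(\sqrt{T\ln T})$.*

Replacing logistic noise by Gaussian noise therefore changes the optimal regret exponent from $1$ to $1/2$. The positive results use only that the rewards are $\sigma$-sub-Gaussian.

## IV. Theoretical Analyses of the ASDM

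Throughout, $T$ is large. Unless called absolute, constants may depend on $\sigma$ and the fluctuation law. They never depend on $T$ or the means.

### A. Failure of Boltzmann fluctuations

We begin with the easier half of Theorem 1. The argument composes comparisons between machines, in the spirit of [7].

Let $\mathcal A=0$. We define variables $Z_k(n)$, each depending only on the first $n$ rewards of machine $k$ and on private randomness. Let $\prec$ be the usual order, with $B$'s value counted as smaller in a tie. The variables will have the following property.

> If $k\ne k'$ and $Z_k(n)\prec Z_{k'}(n')$, then $k'$ cannot complete $n'$ plays before $k$ completes $n$ plays.

If $\delta$ is constant, absorb it into $Q_A$ and let $-Z_k(n)$ be the lowest of the first $n$ heights of $k$. Machine $k'$ must be played at the lowest of its first $n'$ heights, which is impossible while $k$ is at one of its first $n$ heights.

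If $\delta$ is logistic, let $w_k(i)$ be the SOFTMAX weight after $i$ plays. Put $Z_k(n)=\sum_{i<n}E_{k,i}/w_k(i)$, with independent standard exponential variables $E_{k,i}$. By lack of memory, playing in increasing order of $Z$ reproduces the process. This is Rubin's embedding [14].

Let $\zeta_k(\mu,n)$ be a median of $Z_k(n)$ under mean $\mu$, and put $\Delta_s=5\cdot2^{-s}W(3\cdot2^s)>0$. For $k\ne k'$ and $\Delta_s\le\mu\le1$,
$$\zeta_k(\mu,2^{s+1})\prec\zeta_{k'}(\mu-\Delta_s,2^s). \tag{3}$$
Otherwise, by independence, the inferior machine would receive $2^s$ of the first $3\cdot2^s$ plays with probability at least $1/4$. The regret would then exceed $W(3\cdot2^s)$.

Suppose that $\sum_s\Delta_s<\infty$, and fix $s_0$ with $\sum_{s\ge s_0}\Delta_s\le1/2$. For $J>s_0$ with $J-s_0$ odd, iterating (3) gives some $\nu\in[0,1/2]$ such that
$$\zeta_A(1/2,2^J)\prec\zeta_B(\nu,2^{s_0}).$$
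The event $Z_B(2^{s_0})\ge\zeta_B(\nu,2^{s_0})$ has probability at least $1/2$ under mean $\nu$. By Cauchy–Schwarz applied to the likelihood ratio, it has probability at least $\frac14\exp(-2^{s_0}/\sigma^2)$ under mean $1$.

Now take the means $(\mu_A,\mu_B)=(1/2,1)$. With probability bounded below independently of $J$, machine $B$ receives fewer than $2^{s_0}$ of the first $2^J$ plays. This gives linear regret and contradicts $\Delta_J\to0$. Hence $\sum_s\Delta_s=\infty$, which proves the negative assertions of Theorem 1.

### B. Origin of the high performance

When $\mathcal A>0$, we let each machine advance along its own tape, on which it writes marks. The difference between the two positions drifts only when marks coincide. This difference acts as a shared memory, although neither machine can read it.

**Tapes.** Let $\kappa>1$ and $\mathcal A>\ln\kappa$. By (2), there are heights $g_0,g_1$ for $A$ and $h_0,h_1$ for $B$ such that the probabilities $p_{ij}=F(g_i-h_j)$ satisfy $p_{00},p_{01},p_{10}\in(0,1)$ and
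$$\frac{o_{11}o_{00}}{o_{10}o_{01}}>\kappa,\qquad o_{ij}=\frac{p_{ij}}{1-p_{ij}}.$$
If the expression in (2) is negative, we first exchange the names of the machines. The value $o_{11}=\infty$ is allowed.

Set $b_0=o_{00}a_0$, $b_1=o_{01}a_0$ and $a_1=b_0/o_{10}$, with $a_0>0$ so small that all four numbers are at most $1$. Then
$$p_{ij}a_i=(1-p_{ij})b_j\quad\text{for }(i,j)\ne(1,1),\qquad p_{11}a_1\ge\kappa(1-p_{11})b_1. \tag{4}$$

Fix $\lambda_A=\lambda\ge1$ and $\lambda_B=1$, and define
$$n_k(s)=\bigl\lfloor\exp\bigl((s/\lambda_k)^{1/10}\bigr)\bigr\rfloor.$$
Machine $k$ has a set of *marks* $M_k\subset(0,\infty)$. Whether $s\in M_k$ may depend on its first $n_k(s)$ rewards. The marks define a learning rule as follows.

1. The machine has *checkpoints* at positions $0=s_0<s_1<\cdots$. Checkpoint $r$ occurs when $N_k=r+n_k(s_r)-1$.
2. At checkpoint $r$, put $i=1$ if $s_r$ is marked and $i=0$ otherwise. Machine $A$ uses height $g_i$ and sets $s_{r+1}=s_r+a_i$. Machine $B$ uses $h_i$ and $b_i$.
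3. At any other count $n$, the height is so large that the machine loses to one at a checkpoint with probability at most $2^{-n-1}$.

The *position* $s$ of a machine is that of its current checkpoint, or of its next one if it is between checkpoints. By construction,
$$\ln(N_k+1)=(s/\lambda_k)^{1/10}+O(1). \tag{5}$$
Put $z=(\ln T)^{10}$ and $\tau=z^{0.57}$.

**Lemma 1.** *With probability $1-O(1/T)$, there is a continuous, nondecreasing, piecewise linear curve $(u,v)$ that starts at the origin, ends within $\tau$ of the positions of $A$ and $B$ at time $T$, and satisfies:*

- **(T1)** *$du\ge dv$ everywhere;*
- **(T2)** *$du=dv$ unless $u$ is within $\tau$ of $M_A$ and $v$ is within $\tau$ of $M_B$;*
- **(T3)** *$du\ge\kappa\,dv$ if $[u-\tau,u+\tau]\subset M_A$ and $[v-\tau,v+\tau]\subset M_B$.*

*Proof.* Condition on the rewards. Call a round regular if both machines are at checkpoints. For each regular round, append to the curve the expected displacement $(p_{ij}a_i,(1-p_{ij})b_j)$.

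By (5), there are $O(z)$ regular rounds. Azuma's maximal inequality bounds the accumulated error in each coordinate by $\tau/2$, except with probability $O(\exp(-cz^{0.14}))=O(1/T)$.

A position can also advance while the other machine is off its checkpoints, at some count $n$. For a given $n$, this happens at least $r$ times with probability at most $2^{-(n+1)r}$. Take $r=\lceil z^{1/4}\rceil$. Except with probability $O(2^{-r})$, it never happens for $n\ge r$, and happens fewer than $r$ times for each smaller $n$. The total displacement of this kind is at most $2r^2=o(\tau)$.

The curve thus stays within $\tau$ of the true positions, and (4) gives (T1)–(T3). ∎

We work on this event from now on, and use "position" for the coordinates of the curve. By (5),
$$u/\lambda,\ v\le z+O(z^{0.9}). \tag{6}$$
The *lead* $u-v$ is continuous and nondecreasing.

**Barriers and pushers.** Choose a unit of length in which $\tau\le1/10$, and put $\varepsilon=\min(\kappa-1,1)/2$.

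A number $\theta^*$ is a *barrier* if $|x-y-\theta^*|\ge1$ for all $x\in M_A$ and $y\in M_B$. By (T2), the lead cannot cross a barrier.

For $\ell\ge1$, a *$(\theta,\ell)$-pusher* is a pair of marked intervals
$$[s,s+\ell]\subset M_B,\qquad [s+\theta,s+\theta+2\ell]\subset M_A.$$
If the lead is at least $\theta$ when $B$ enters its interval, it is at least $\theta+\varepsilon\ell$ when $B$ leaves. Otherwise (T3) would apply throughout the middle half of that interval, and the lead would gain $(\kappa-1)\ell/2\ge\varepsilon\ell$. Further marks do not affect this conclusion.

The next lemma compares two numbers held by different machines. Binary words are ordered lexicographically.

**Lemma 2.** *There is an integer $C_0$, depending only on $\varepsilon$, with the following property. For large $m$, put $\Theta=m^3$ and $L=C_0\Theta$. For $\alpha,\beta\in\{0,1\}^m$ there are sets $M_A(\alpha),M_B(\beta)\subset[\Theta,L-\Theta]$ such that:*

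*(a) if $\alpha<\beta$, they have a barrier in $[0,6m]$;*

*(b) if $\alpha\ge\beta$, a lead of at least $-\Theta$ at $v=0$ becomes at least $\Theta$ by $v=L$.*

We call $[0,L]$, with these marks, a *box*.

*Proof.* Define
$$\ell(\theta)=1+\tfrac12\operatorname{dist}(\theta,[0,6m]),\qquad \theta_0=-\Theta,\qquad\theta_{r+1}=\theta_r+\varepsilon\ell(\theta_r).$$
For each $\theta_r<\Theta$, in order, lay down a $(\theta_r,\ell(\theta_r))$-pusher in a slot of its own. Separate the slots by blank stretches of length $7m$.

If $\theta_r\in[6i-6,6i)$ with $1\le i\le m$, replace that pusher by $2i$ copies in separate slots. Label the copies by the pairs of conditions
$$(\alpha_j=0;\ \beta_j=1)\ \text{ and }\ (\alpha_j=1;\ \beta_j=0)\quad\text{for }j<i,$$
$$(\alpha_i=1;\ \text{true}),\qquad(\text{true};\ \beta_i=0).$$
Each machine writes its half of a copy exactly when its own condition holds. No copy is complete precisely when the words first differ at digit $i$, with $\alpha_i<\beta_i$.

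If $\alpha\ge\beta$, every $\theta_r$ has a complete pusher, and (b) follows by induction on $r$.

If $\alpha<\beta$, let $i$ be the first differing digit. Within one pusher, the differences $x-y$ lie in $[\theta-\ell,\theta+2\ell]$. For a complete pusher they are therefore at most $6i-4$ or at least $6i-1$. Differences between distinct slots have absolute value at least $7m$. Hence $6i-5/2$ is a barrier.

There are $O(m^2)$ conditional copies, each occupying length $O(m)$. Outside $[0,6m]$, the lengths $\ell(\theta_r)$ form two geometric progressions, so the other slots occupy $O(\Theta+m\ln\Theta)$. The total length is $O(\Theta)$. ∎

**Eras.** Both constructions below use an integer $\Gamma\ge2$ and divide the tapes into *eras* $[U_j,U_{j+1})$, where $U_j=\Gamma^j$. *Pattern $j$* will be a periodic pattern of marks with word length and unit of length
$$m_j=\lceil\Gamma U_j^{1/10}\rceil\qquad\text{and}\qquad U_j/m_j^4 .$$
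When $U_j\asymp z$, the unit is of order $z^{0.6}\gg\tau$, so Lemma 2 applies. A box then has length of order $z^{0.9}$. Finitely many initial eras are left blank.

### C. Solvability of the MAB

We now complete the proof of Theorem 1. Let $\mathcal A>0$, and fix $\kappa>1$ with $\ln\kappa<\mathcal A$.

**The pattern.** Take period $P=4L$, with a box on $[0,L]$. Add the marks $[-\Theta/4,0]$ and $[L,L+\Theta/4]$ for $B$, and $[L+\Theta/2,P-\Theta/2]$ for $A$.

For large $m$, every added mark is farther than $7m$ from the marks of the other tape. If $\alpha<\beta$, the barrier of Lemma 2 therefore repeats with period $P$, and the lead can gain at most $P$.

Suppose instead that $\alpha\ge\beta$. The added marks contain a $(\theta,\Theta/4)$-pusher whenever $\operatorname{dist}(\theta,P\mathbb Z)\ge\Theta$. The right-hand mark of $B$ serves $\theta\in[\Theta,P/2]$ modulo $P$, and the left-hand mark serves $\theta\in[-P/2,-\Theta]$. The box carries the lead across the remaining values. Any two consecutive full periods of $B$ thus add at least $\varepsilon\Theta/4$ to the lead. Consequently,
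$$\text{gain in lead}\ \ge\ \gamma\cdot(\text{advance of }B)-P,\qquad \gamma=\frac{\varepsilon}{32C_0}. \tag{7}$$
The constant $\gamma$ does not depend on the word length.

**The rule.** Put $\lambda=1+\gamma/400$ and $\Gamma=\lceil2000/\gamma\rceil$. Both tapes are blank on $[U_j,3U_j)$ and carry pattern $j$ on $[3U_j,U_{j+1})$. Machine $k$ computes the mean of its first $n_k(U_j)$ rewards, clips it to $[0,1-2^{-m_j}]$, and uses the first $m_j$ binary digits as its word.

Consider the boundedly many eras with $z/(2\Gamma^2)\le U_j\le3z$. Their sample sizes are at least a fixed power of $T$, and $m_j\asymp\ln T$. So there is $c_1>0$ such that, if $\Delta_\mu\ge T^{-c_1}$, the words in all these eras are strictly ordered as the means, with probability $1-O(1/T)$. Smaller gaps cost at most $T^{1-c_1}$. Let $(u,v)$ be the endpoint of the curve.

*Machine $B$ is better.* Suppose that $u\ge z/2$ and that $u$ lies in era $j$. When $A$ entered era $j-1$, the lead was at most $U_{j-1}$. It gained at most $2\tau$ while $A$ crossed the blank zone, and by then $B$ was also inside that era. The barriers allowed at most one further period of gain. The same argument applies in era $j$, so
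$$u-v\le U_{j-1}+O(z^{0.9})\le 2u/\Gamma.$$
Since $\lambda(1-2/\Gamma)>1$, (6) gives $u/\lambda\le(1-c_2)z$ for some $c_2\in(0,1/2)$. This bound also holds if $u<z/2$.

*Machine $A$ is better.* Suppose that $v\ge z/2$. For $s=v/4$ or $s=v/100$, the interval $[s/2,3s]$ lies within one patterned zone. Indeed, one blank zone cannot meet both intervals, and distinct blank zones are too far apart.

If the final lead were below $\gamma v/200$, both machines would stay well inside this zone while $B$ moved from $s$ to $2s$. By (7), the lead would gain at least $\gamma v/100-o(v)$, a contradiction. Hence $u\ge(1+\gamma/200)v$, and (6) gives $v\le(1-c_2)z$, after decreasing $c_2$ if necessary. This bound also holds if $v<z/2$.

In both cases, (5) gives $N_{\rm inf}(T)=O(T^{1-c})$ for some $c>0$. The exceptional events contribute $O(1)$ to the regret. This proves Theorem 1. ∎

### D. Performance characteristics

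To prove Theorem 2, we make the outcome of the comparison change the relative speed by a large factor. We will have $\kappa\ge2$, so $\varepsilon=1/2$ and $C_0$ is absolute. Fix the absolute constants
$$\rho=2^{-14},\quad \lambda=3/\rho,\quad H=7\lambda/\rho,\quad \Gamma=3C_0(H+1),\quad D=24\Gamma H.$$
Put $G=C_0H^2$ and $e_i=D^{-3^i}$. Finally, set $\kappa=8\Gamma/e_{2G}$ and $\mathcal A_0=\ln\kappa$.

**The pattern.** A period $P$ consists of $H$ equal sectors. Each sector is a box followed by $C_0H$ half-open *cells* of length $\Theta$. The $G$ cells of a period have distinct *grades*: $1,\ldots,G$ in even-numbered patterns and $G+1,\ldots,2G$ in odd-numbered ones.

Divide a cell of grade $i$ into $D^i$ equal parts. In each part, $B$ marks a central interval of length $e_i\Theta$. Machine $A$ marks the whole part except for a central gap of length $2e_i\Theta$. For large $m$ we have $e_i\Theta/2>7m$, so the cells preserve the barrier of Lemma 2(a), modulo $P$.

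**The rule.** Fill era $j$ with as many whole *blocks* as fit, and leave the remainder blank.

- A block of $B$ consists of 100 periods of pattern $j$.
- The blocks of $A$ alternate between 100 periods of pattern $j$ and the least number of periods of pattern $j-1$ that is at least as long.

For a block starting at $s$, machine $k$ puts $n=n_k(s)$ and computes the confidence bound
$$I_k=\hat\mu_k(n)+2r(n),\qquad r(n)=\sigma\sqrt{C_1\ln n/n},$$
where $\hat\mu_k(n)$ is the mean of its first $n$ rewards. All boxes of the block use the leading binary digits of $I_k/2$, clipped as in Sec. IV C. The absolute constant $C_1$ is chosen below.

The blank margins of the boxes occupy a fraction at least $1/(C_0(H+1))$ of each period of $A$. Applying (T2) to the travel of $A$ from $u/2$ to $u$ gives
$$u/\Gamma\le v\le u\qquad\text{whenever }u\ge\rho z. \tag{8}$$
Thus $B$ is in the era of $A$ or in the preceding one, and every second block of $A$ has the pattern used by $B$.

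**Lemma 3.** *Consider an arc of the curve on which $u\ge\rho z$, with increments $\Delta u$ and $\Delta v$. Let $\alpha,\beta$ denote the current words.*

*(a) If $\alpha<\beta$ whenever the current blocks have the same pattern, then $\Delta u\le3\Delta v+O(z^{0.9})$.*

*(b) If $\alpha\ge\beta$ whenever they have the same pattern, then $\Delta v\le7\Delta u/H+O(z^{0.9})$.*

*Proof.* Only boundedly many eras are involved, and their blank remainders contribute $O(z^{0.9})$. We may therefore assume that each machine stays among the blocks of one era. In this proof, $P$ and $\Theta$ denote the actual period and cell length of $B$. Cut the arc at every block boundary of either tape. This produces at most $\Delta u/(50P)+O(1)$ *runs*.

(a) Runs with a common pattern account for at least $0.49\,\Delta u-O(z^{0.9})$ of the advance of $A$. In each of them, the barriers limit the gain in lead to $P+2\tau$. The term $2\tau$ covers the ends of the block of $A$, and the marks of $B$ are farther than $\tau$ from all block ends. Hence $\Delta v\ge0.46\,\Delta u-O(z^{0.9})$.

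(b) We first claim that $B$ advances at most $5\Theta/D$ while the machines occupy a given pair of cells of different grades. Let the grades be $i$ for $B$ and $i'$ for $A$. The length of the cell of $A$ is between $\Theta/\Gamma$ and $\Gamma\Theta$.

Call a point of that cell *exposed* if it is within $\tau$ of a gap or of an end of the cell. The exposed points have total length at most $3D^{i'}e_{i'}\Gamma\Theta$. By (T1), this also bounds the advance of $B$ while $A$ is exposed.

Call the middle half of a mark of $B$ its *core*. A core has length $e_i\Theta/2$, and any advance of $2\Theta/D^i$ within the cell crosses a whole core. By (T3), the total advance of $B$ inside cores while $A$ is unexposed is at most $\Gamma\Theta/\kappa\le e_i\Theta/8$.

- If $i'>i$, then $D^{i'}e_{i'}\le e_i/D$, so the exposed length is at most $e_i\Theta/8$. No whole core is crossed, and $B$ advances at most $2\Theta/D$.
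- If $i'<i$, no whole core is crossed while $A$ is in one of its $D^{i'}+1$ unexposed intervals. These intervals contribute at most $4\Theta/D$. Since $D^{i'}e_{i'}\le D^{-2}$, the exposed points contribute at most $\Theta/D$.

This proves the claim. We now divide $\Delta v$ into four parts, each estimated up to $O(z^{0.9})$.

1. While $B$ is in a box, it advances at most $\Delta v/H\le\Delta u/H$.
2. While $A$ is in a box, $B$ advances at most $\Delta u/H$, by (T1).
3. At most $2\Gamma\Delta u/\Theta+O(1)$ pairs of cells are visited. By the claim, pairs of different grades contribute at most $10\Gamma\Delta u/D\le\Delta u/H$.
4. Equal grades require a common pattern. They also require the lead, measured relative to the starts of the two blocks, to be at distance less than $\Theta$ from a multiple of $P$. Within a run, Lemma 2(b) ends such an episode before $B$ advances two sectors, a distance of $2P/H$. The lead is nondecreasing and gains at most $\Delta u$, so all runs together contain at most $2\Delta u/P+O(1)$ episodes. They contribute at most $4\Delta u/H$.

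Adding the four parts proves (b). ∎

**The regret.** Put $n_*=\ln T/\Delta_\mu^2$. If $n_*>T$, the regret is at most $\Delta_\mu T\le\sqrt{T\ln T}$. Assume therefore that $n_*\le T$, and set $y_*=(\ln n_*)^{10}$.

Of the two normalized positions $u/\lambda$ and $v$, let $x$ belong to the superior machine and $y$ to the inferior one. When $y\ge\rho z$, (8) shows that both are at least $\rho z/(\Gamma\lambda)$. The sample sizes $n_{\rm sup}$ and $n_{\rm inf}$ of the current blocks are then at least $T^{c_0}$, for an absolute $c_0>0$. Since blocks have length $O(z^{0.9})$,
$$\ln n_{\rm sup}=x^{1/10}+O(1),\qquad\ln n_{\rm inf}=y^{1/10}+O(1).$$

Take $C_1=2+2/c_0$. With probability $1-O(1/T)$, we have $|\hat\mu_k(n)-\mu_k|\le r(n)$ for both machines and all $n\ge T^{c_0}$. On this event no clipping occurs in these blocks, and
$$I_{\rm sup}-I_{\rm inf}\ge\Delta_\mu+r(n_{\rm sup})-3r(n_{\rm inf}).$$

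A block with pattern $j$ starts before $U_{j+2}$, so its rounding precision satisfies $2^{-m_j}\le1/n$. For a common pattern, the superior word is therefore strictly larger once $4r(n_{\rm inf})<\Delta_\mu+r(n_{\rm sup})$. This holds when $n_{\rm inf}$ exceeds a constant multiple of $\min(n_{\rm sup},n_*)$. So, for a suitable constant $C$, the comparison is correct whenever
$$y>\rho z\qquad\text{and}\qquad y>\min(x,y_*)+Cz^{0.9}. \tag{9}$$

Let $(x_1,y_1)$ be the last point of the curve at which (9) fails. Whichever machine is superior, Lemma 3 and the choice of $\lambda$ and $H$ bound the final value of $y$ by
$$y\le y_1+\rho(z-x_1)+O(z^{0.9}),$$
where we have also used (6).

If $y_1\le\rho z$, then $y\le2^{-13}z+O(z^{0.9})$, and (5) gives $N_{\rm inf}(T)=O(\sqrt T)$.

Otherwise $y_1\le\min(x_1,y_*)+Cz^{0.9}$, and
$$y\le y_*+\rho(z-y_*)+O(z^{0.9})\le\Bigl(\frac{\ln n_*+\ln T}{2}\Bigr)^{10}+O(z^{0.9}).$$
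The last step uses, for $q=\ln n_*/\ln T\in[0,1]$,
$$\Bigl(\frac{1+q}{2}\Bigr)^{10}-q^{10}\ge2^{-10}(1-q)\ge\rho(1-q^{10}).$$
By (5), $N_{\rm inf}(T)=O(\sqrt{n_*T})$.

In both cases $\Delta_\mu N_{\rm inf}(T)=O(\sqrt{T\ln T})$, and the exceptional events contribute $O(1)$. This proves Theorem 2. ∎

### E. The oscillating fluctuation

For $\delta(t)=(-1)^t$ there is a much simpler rule. It combines confidence bounds with doubly exponential epochs, which are familiar from restarting schemes [15].

Put $t_0=t_1=0$ and $t_s=2^{2^s}$ for $s\ge2$. Epoch $s$ is the range of counts $[t_s,t_{s+2})$. Even epochs belong to $A$, and odd epochs to $B$. A count $n$ in epoch $s$ is a checkpoint if $n\equiv\lceil s/2\rceil\pmod2$. Fix a strictly increasing function $\phi:\mathbb R\to(0,1)$. At a checkpoint, use the height
$$Q_k=-s+\phi\Bigl(\hat\mu_k(n)+\sigma\sqrt{40\ln n/n}\Bigr),$$
with argument $0$ when $n=0$. At all other counts, use height $3$.

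A machine off its checkpoints always beats one at a checkpoint. Initially only $B$ is off its checkpoints, so at most one machine ever is. Suppose now that both are at checkpoints.

- If their epochs are $s$ and $s+1$, then $t\equiv s+1\pmod2$. The oscillation exactly cancels the difference between the epoch numbers, and the larger confidence bound wins.
- Otherwise their epochs differ by at least three, and the machine in the earlier epoch wins.

A machine can therefore pass a checkpoint of epoch $s\ge3$ only if the other has at least $t_{s-1}=t_{s+2}^{1/8}$ plays. For large $t$, both counts are consequently at least $t^{1/9}$. The probability that either sample mean errs by more than its confidence term at time $t$ is $O(t^{-19/9})$, which is summable.

Outside these events, consider a play of the inferior machine from a checkpoint at count $n$. If it wins through an earlier epoch $s$, then $n<t_{s+2}=\sqrt{t_{s+3}}\le\sqrt T$. If it wins through its confidence bound, then $n\le160\sigma^2\ln T/\Delta_\mu^2$. At most two other counts separate consecutive checkpoints, so
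$$E\,N_{\rm inf}(T)=O\bigl(\sqrt T+\ln T/\Delta_\mu^2\bigr).$$
Together with $N_{\rm inf}(T)\le T$, this proves Theorem 3. ∎

## V. Conclusion and Discussion

We have determined which i.i.d. fluctuations allow a two-machine TOW device to attain polynomially sublinear worst-case regret without a known threshold. The conservation law $X_A=-X_B$ alone is insufficient, whatever the learning rule, and so is the conservation law with Boltzmann noise. Every other nonconstant fluctuation suffices, and Gaussian noise is optimal up to a factor $\sqrt{\ln T}$.

The mechanism resembles the mode locking of circle maps [16]. One violation of the cycle identity in (2) lets the two tapes either lock or slip, according to which machine holds the larger estimate.

Our rules establish what the architecture can do in principle. For random fluctuations, they are tuned to exact values of $F$, may use unbounded heights, and have constants far too large for a practical device. We have not determined the best exponent for small positive affinity, as for the Laplace law. The classification for three or more machines, and the possibility of polylogarithmic regret on each fixed instance, also remain open.
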